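\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\prob}{\mathsf{prob}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\fr}{\mathrm{frac}}

\begin{document}

\title{Approximating Acceptance Probabilities of CTMCs on Multi-Clock Deterministic Timed Automata:\\ A Singly Exponential Error Constant and PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability that a path of a continuous-time Markov chain (CTMC) eventually drives a multi-clock deterministic timed automaton (DTA) into a final location. Fu approximated it by a finite difference scheme and bounded the error by the step size times a constant that is doubly exponential in the length of the input. We prove that the same scheme has a singly exponential error constant. When the clocks start at zero, the bound also holds for the relative error on sufficiently fine grids, and extrapolation gives $N$ correct digits from grids of size polynomial in $N$. Consequently, the probability can be approximated in polynomial space, for any number of clocks and with all numbers written in binary. Conversely, with rates and transition probabilities in binary, approximation within a constant is PSPACE-hard for one fixed DTA with three clocks.
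\end{abstract}

\section{Introduction}

A continuous-time Markov chain (CTMC) describes a system that changes its state after exponentially distributed delays. Requirements on such a system often involve several deadlines at once. For instance, a job should finish within an hour, and no outage on the way should last longer than a minute. Deterministic timed automata (DTA)~\cite{AD} express such requirements with one clock per deadline. The verification task is to compute the probability that a path of the CTMC is accepted. We study this task with no bound on the time horizon or on the number of clocks.

Donatelli~\emph{et al.}~\cite{DHS} solved the one-clock case through Markov regenerative processes. For several clocks, Chen~\emph{et al.}~\cite{CHKM} described the probability by integral and differential equations, and reduced the qualitative questions to a graph analysis. Barbot~\emph{et al.}~\cite{BCHKM} implemented a discretization, and Chen~\emph{et al.}~\cite{CDKM} treated bounded time horizons. The first error bound for several clocks and an unbounded horizon is due to Fu~\cite[Theorem~6]{Fu}. His finite difference scheme $\Gamma_m$ has step size $1/m$. For $m>2|V|^2$ he showed that it has a unique solution, with error at most
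\[
2d\,\lambda_{\max}^2T_{\max}^2\,e^{\lambda_{\max}T_{\max}}\,|V|\cdot
\left(\frac{e^{\lambda_{\max}T_{\max}}\,(2|V|^2+\lambda_{\min})}{p_{\min}\,\lambda_{\min}}\right)^{|V|}\cdot\frac1m .
\]
Here $d$ is the number of clocks, $T_{\max}$ is the largest clock constant, $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme exit rates, $p_{\min}$ is the least positive transition probability, and $V$ is the vertex set of the product region graph. This bound calls for a grid of doubly exponential size. Later, Feng~\emph{et al.}~\cite{FKLXZ} solved the partial differential equations through ordinary ones, with a precision analysis and experiments. We know of no published algorithm for the general problem that is proved to run in singly exponential time.

Fu's analysis essentially multiplies the error of one step by the expected number of steps until acceptance is decided. That number can really be doubly exponential: at rate $1$, waiting for a delay longer than $c$ takes $e^c$ jumps on average, and $c$ is written in binary. To do better, one has to show that the errors of the individual steps do not add up.

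We obtain the following results. Let $T=T_{\max}+1$ and $a=\lceil\lambda_{\max}\rceil T$, and let $r$ be the minimum of $1$ and the positive transition rates.
\begin{enumerate}\itemsep0pt
\item For $m\ge|V|$, the scheme $\Gamma_m$ has a unique solution, and its error is at most $K/m$, where
\[
K=O\Bigl(|S|\,|Q|\,(4adT)^d\cdot a^3d\cdot|V|^2\bigl(a+\log(|V|/r)\bigr)^2\Bigr)
\]
and $S,Q$ are the sets of states and locations. Thus $K$ is singly exponential in the input length. For fixed $d$ it is polynomial in $|V|$ and $a$, and small rates and probabilities enter only through $\log(1/r)$. If the clocks start at zero and $m\ge K$, then $K/m$ also bounds the relative error (Theorem~\ref{thm:main}).
\item If the clocks start at zero, a linear combination of the solutions on $N$ grids has error at most $2^{5-N}$. The finest of these grids has $O(KN^3)$ points per time unit (Theorem~\ref{thm:extra}).
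\item For rational data in binary, the acceptance probability can be approximated in polynomial space (Theorem~\ref{thm:space}).
\item There is a fixed DTA with three clocks for which distinguishing probability at least $0.99$ from probability at most $0.01$ is PSPACE-complete, the CTMC being given in binary (Theorem~\ref{thm:hard}). The product region graph then has only $O(|S|)$ vertices, so the hardness does not come from the region construction.
\end{enumerate}

For the error bound, we embed a finite Markov chain both in the true process and in the process behind $\Gamma_m$. The two chains have the same states, whose number is bounded independently of $m$. Apart from a negligible remainder, their transition probabilities agree up to a small \emph{relative} error. The effect of such an error is controlled by the number of states, however long absorption takes.

Several ingredients are known. The embedding is a regeneration argument in the spirit of Athreya and Ney~\cite{AN} and Nummelin~\cite{Num}; Br\'azdil~\emph{et al.}~\cite{BKKKR} applied the theory of general state-space chains to DTA. The stability under relative perturbations comes from the tree formulas of Freidlin and Wentzell~\cite{FW}; see also O'Cinneide~\cite{OC}. Our count of grid points is the classical one for order polytopes~\cite{Sta}, and the extrapolation is Richardson's. The lower bound rests on a theorem of Fearnley and Jurdzi\'nski~\cite{FJ}. It stores a counter as a difference of clocks, as in~\cite{HOW}, and uses Puri's observation~\cite{Puri} that small timing deviations accumulate along cycles.

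Section~2 fixes the notation and recalls the scheme. Section~3 interprets the scheme as a stochastic process, and Section~4 constructs the embedded chains. Section~5 proves the error bounds, which are our main results. Section~6 determines the complexity of the problem, and Section~7 lists some open questions.

\section{Preliminaries}

This section recalls the models and the scheme, mostly in the notation of~\cite{Fu}.

\subsection{Markov Chains and Timed Automata}

\begin{definition}
A \emph{CTMC} $\mathcal M=(S,L,\mathbf P,\lambda,\mathcal L)$ consists of finite sets $S$ of states and $L$ of labels, a stochastic matrix $\mathbf P$ on $S$, exit rates $\lambda:S\to\mathbb R_{>0}$, and a labelling $\mathcal L:S\to L$. It remains in $s$ for an exponential time of rate $\lambda(s)$, and then \emph{jumps} to $u$ with probability $\mathbf P(s,u)$. The case $u=s$ is allowed.
\end{definition}

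\begin{definition}
A \emph{DTA} $\mathcal A=(Q,L,\mathcal X,\Delta,F)$ has finite sets $Q$ of locations, $\mathcal X$ of clocks and $\Delta$ of rules, and final locations $F\subseteq Q$. A rule $(q,\ell,g,X,q')$ leads from $q$ to $q'$ on the label $\ell$ and resets the clocks in $X$. Its guard $g$ is a conjunction of comparisons of single clocks with natural numbers. For each $q$, $\ell$ and valuation $\eta:\mathcal X\to\mathbb R_{\ge0}$, exactly one rule applies.
\end{definition}

A \emph{configuration} is a triple $v=(s,q,\eta)$, and it is \emph{final} if $q\in F$. When $\mathcal M$ leaves $s$ after time $t$, the automaton applies the rule for $q$, $\mathcal L(s)$ and $\eta+t$. We write $\prob(v)$ for the probability of reaching a final configuration from $v$.

Let $d=|\mathcal X|\ge1$, and let $T_x$ be the largest constant compared with the clock $x$ (zero if there is none). The clock $x$ is \emph{inactive} if $\eta(x)>T_x$. We make the final locations absorbing while keeping the numbers $T_x$. This affects neither $\prob$ nor the scheme below.

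\subsection{The Product Region Graph and the Scheme}

The vertices of the \emph{product region graph} are the triples of a state, a location and a clock region~\cite{AD}. An edge records that a single jump leads from one vertex to another with positive probability. The vertex set $V$ has at most exponential size. Put
\[
U:=\{v\mid v\text{ is not final and }\prob(v)>0\}.
\]
We use two facts from~\cite[Proposition~4 and its proof]{Fu}. A non-final configuration lies in $U$ iff its vertex can reach a final vertex. In that case, acceptance within $|V|-1$ jumps has positive probability.

Let $m\ge1$ be an integer and $\rho=1/m$. In a \emph{grid configuration}, each $\eta(x)$ is a multiple of $\rho$ in $[0,T_x]$. We obtain $v\oplus\rho$ from $v$ by replacing each $\eta(x)$ with $\min\{\eta(x)+\rho,T_x\}$. For $v=(s,q,\eta)$, a single rule applies to $q$, $\mathcal L(s)$ and $\eta+\varepsilon$ for all small $\varepsilon>0$. If it resets $X$ and leads to $q'$, we put $v^+_u:=(u,q',\eta[X:=0])$.

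\begin{definition}[\cite{Fu}]
The scheme $\Gamma_m$ has an unknown $h(v)$ for each grid configuration $v$. It requires $h(v)=1$ for final $v$, $h(v)=0$ for non-final $v\notin U$, and
\begin{equation}\label{eq:scheme}
(1+\rho\lambda(s))\,h(v)=h(v\oplus\rho)+\rho\lambda(s)\sum_{u\in S}\mathbf P(s,u)\,h(v^+_u)
\end{equation}
for $v=(s,q,\eta)\in U$.
\end{definition}

Until the end of Section~5 we fix $\mathcal M$ and $\mathcal A$. Let $r$ be the minimum of $1$ and all positive numbers $\lambda(s)\mathbf P(s,u)$, and define
\begin{align*}
T&:=1+\max_xT_x, & \Lambda&:=\lceil\max_s\lambda(s)\rceil, & a&:=\Lambda T,\\
H&:=(|V|e^a/r)^{|V|}, & D&:=|S||Q|(4adT)^d, & \chi&:=160a^3d,
\end{align*}
\[
J:=2|V|\bigl(2a+\lceil\log_2(|V|/r)\rceil\bigr)+8,\qquad K:=6D\chi J^2 .
\]
Only $H$ is doubly exponential. Note that $2^J\ge256H^2$.

\section{The Scheme as a Stochastic Process}

In this section we obtain $\prob$ and the solution of $\Gamma_m$ from one mechanism, driven by two different laws of time.

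The mechanism is driven by \emph{events} at times $0\le t_1\le t_2\le\cdots$. Each event has an \emph{outcome}. If the current state is $s$, the outcome is $u\in S$ with probability $\lambda(s)\mathbf P(s,u)/\Lambda$, and it is $\bot$ otherwise. The sequence of outcomes is independent of the times. The outcome $u$ turns the current configuration $v$ into $v^+_u$, and $\bot$ has no effect. Between events the clocks advance. The two laws are as follows.
\begin{itemize}\itemsep0pt
\item Under $\PP_0$, the times form a Poisson process of rate $\Lambda$.
\item Under $\PP_\rho$, where $\rho=1/m$, events occur only at the times $0,\rho,2\rho,\dots$. Independently at each of these times, there are $n$ events with probability $(\Lambda\rho)^n(1+\Lambda\rho)^{-n-1}$. The mean of this number is $\Lambda\rho$.
\end{itemize}
For $\theta\in\{0,\rho\}$, let $\prob_\theta(v)$ be the $\PP_\theta$-probability of reaching a final configuration from $v$. The law $\PP_0$ is the usual uniformization of $\mathcal M$, and under it almost surely no clock has an integer value when an event occurs. Hence $\prob_0=\prob$.

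The rule used in $v^+_u$ depends on $\eta$ only through the numbers $\min\{\lfloor\eta(x)\rfloor,T_x\}$. In particular, capping each clock $x$ at $T_x$ does not change $\prob_\theta$. We call $\fr(t)=t-\lfloor t\rfloor$ the \emph{phase} of a time $t$. The value of a clock is a difference of two times, and
\begin{equation}\label{eq:floor}
\lfloor t-t'\rfloor=\lfloor t\rfloor-\lfloor t'\rfloor-
\begin{cases}1&\text{if }\fr(t)<\fr(t'),\\0&\text{otherwise.}\end{cases}
\end{equation}
We divide time into \emph{blocks} $[0,T),[T,2T),\dots$. A block \emph{starts} in the configuration reached before any of its events. Under both laws, the starting configurations of the blocks form a Markov chain.

\begin{lemma}\label{lem:witness}
Let $v\in U$, and suppose that every clock is zero or inactive in $v$. Then there are $n<|V|$ events, at times $0<t_1<\dots<t_n<nT$ with distinct non-zero phases, which lead from $v$ to a final configuration and whose outcomes each have probability at least $r/\Lambda$. The same outcomes lead to a final configuration at all times that have the same integer parts and the same order of phases.
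\end{lemma}
\begin{proof}
Acceptance within some number $n<|V|$ of jumps has positive probability. So there is an accepted sequence of $n$ possible jumps whose times have distinct non-zero phases. Put $t_0=0$. While some gap $t_i-t_{i-1}$ exceeds $T$, subtract $1$ from $t_i,\dots,t_n$. Every clock value affected by this stays above $T-1$, so the same rules are applied. In the end $t_n<nT$. The last claim follows from~\eqref{eq:floor}.
\end{proof}

The next estimate is of the same kind as those in~\cite{BKKKR,Fu}. Only its logarithm will enter our error bound.

\begin{proposition}\label{prop:time}
Every $(s,q,\vec0)\in U$ satisfies $\prob(s,q,\vec0)\ge1/H$. Under $\PP_0$, from any configuration, the expected number of blocks that start in $U$ is at most $H$.
\end{proposition}
\begin{proof}
The time vectors in Lemma~\ref{lem:witness} fill a simplex of volume $1/n!$. So a configuration as in that lemma is accepted within $|V|-1$ blocks with probability at least
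\[
\frac{e^{-an}\Lambda^n}{n!}\Bigl(\frac r\Lambda\Bigr)^n\ \ge\ \Bigl(\frac{re^{-a}}{|V|}\Bigr)^{|V|-1}\ \ge\ \frac{e^a|V|}{H}.
\]
This gives the first claim. From an arbitrary configuration, the first block contains no event with probability $e^{-a}$, and then all clocks are inactive. Thus the process is outside $U$ after $|V|$ blocks with probability at least $|V|/H$. Once a block starts outside $U$, almost surely all later blocks do. The second claim follows.
\end{proof}

\begin{proposition}\label{prop:solution}
For $m\ge|V|$, the restriction $h_m$ of $\prob_{1/m}$ to the grid configurations is the unique solution of $\Gamma_m$.
\end{proposition}
\begin{proof}
Under $\PP_\rho$, an event occurs at the current time with probability $\Lambda\rho/(1+\Lambda\rho)$, and otherwise time advances by $\rho$. The geometric law is memoryless, so
\[
(1+\Lambda\rho)h_m(v)=h_m(v\oplus\rho)+\rho(\Lambda-\lambda(s))h_m(v)+\rho\lambda(s)\sum_u\mathbf P(s,u)h_m(v^+_u).
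\]
This is~\eqref{eq:scheme}. Clearly $h_m=1$ on final configurations. If $h_m(v)>0$, take an accepted sequence of events at grid times $t_1\le\dots\le t_n$. Replacing $t_i$ by $t_i+\varepsilon_i$, with $0<\varepsilon_1<\dots<\varepsilon_n<\rho$, does not change the integer part of any clock at any event. Hence $\prob(v)>0$. So $h_m$ also has the required zeros.

The equations of $\Gamma_m$ describe the absorption probabilities of a finite Markov chain that stops on leaving $U$. For uniqueness it suffices that this chain can leave $U$ from every grid configuration. Let time $T$ pass without events. If the configuration is still in $U$, follow the events of Lemma~\ref{lem:witness}, with their phases replaced by $\rho,2\rho,\dots,n\rho$ in the same order. This is possible because $n<m$.
\end{proof}

\section{Cells, Patterns and the Embedded Chains}

In this section we embed a finite Markov chain in each of the two processes, and we compare their transitions. We fix $m\ge8ad$ and $\rho=1/m$, and let $\theta$ range over $\{0,\rho\}$.

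\subsection{Cells and Clean Blocks}

Cut $[0,1)$ at the points $\rho\lfloor im/(4ad)\rfloor$, $0<i<4ad$. This gives $4ad$ intervals, closed on the left and open on the right, which we call \emph{slots}. Each slot $I$ has its endpoints on the grid, and its length satisfies
\[
\frac1{8ad}\le|I|\le\frac1{2ad}.
\]
All multiples $m$ of $4ad$ give the same slots.

\begin{definition}
The \emph{cell} of $(s,q,\eta)$ records $s$, $q$, and for each clock $x$ whether it is zero, inactive, or neither. In the last case it also records $\lfloor-\eta(x)\rfloor$ and the slot containing $\fr(-\eta(x))$, and this slot is called \emph{occupied}. A block is \emph{clean} if none of its events has its phase in a slot that is occupied at the start of the block.
\end{definition}

Intuitively, $-\eta(x)$ is the time at which $x$ was last reset. The cell knows this time only roughly, and a clean block does not need more. There are at most $4adT_x+2\le4adT$ possibilities for each clock, and hence at most $D$ cells. The occupied slots have total length at most $1/(2a)$. So under either law a block has on average at most $1/2$ events in them. Therefore
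\begin{equation}\label{eq:clean}
\PP_\theta(\text{a given block is clean}\mid\text{the earlier blocks})\ge\tfrac12 .
\end{equation}

\begin{definition}
The \emph{pattern} of the first $k$ blocks consists of $k$, the number $n$ of events in these blocks, and the following data:
\begin{itemize}\itemsep0pt
\item for each event, its outcome, the integer part of its time, and the slot of its phase;
\item the linear order obtained by sorting the events by phase, where among equal phases the event with the smaller index comes first.
\end{itemize}
Its \emph{size} is $\max\{k,\lceil n/(3a)\rceil\}$.
\end{definition}

\begin{lemma}\label{lem:determine}
If the first block is clean, then the initial cell and the pattern of the first $k$ blocks determine the rules applied in these blocks, the cells in which they start, and which of them are clean.
\end{lemma}
\begin{proof}
We determine the rules one after another. Consider a clock $x$ at the $j$-th event. If it was last reset by event $i<j$, its value is $t_j-t_i$. By the tie-breaking convention, $\fr(t_j)<\fr(t_i)$ iff $j$ precedes $i$ in the order of the pattern. So~\eqref{eq:floor} gives the integer part.

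Suppose that $x$ has not been reset. If it was initially zero, its value is $t_j$. If it was initially inactive, or if $t_j\ge T$, then it is inactive. In the remaining case, event $j$ belongs to the clean first block. Then $\fr(t_j)$ and $\fr(-\eta(x))$ lie in different known slots, and~\eqref{eq:floor} applies again.

At the start $lT$ of a later block, a clock that was never reset is inactive. A clock $x$ last reset at $t_i<lT$ is non-zero, and it is inactive iff $\lfloor t_i\rfloor<lT-T_x$. Otherwise the cell records $\lfloor t_i\rfloor-lT$ and the slot of $\fr(t_i)$. So the cell is determined, and with it whether the block is clean.
\end{proof}

\subsection{The Embedded Chains}

An \emph{excursion} of a cell $C$ is a pattern of at least two blocks in which, when starting in $C$, exactly the first and the last block are clean. Its \emph{destination} is the cell in which the last block starts. By Lemma~\ref{lem:determine} these notions depend only on $C$ and the pattern. Put
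\[
w_\theta(C,C'):=\sum\{\PP_\theta(\omega)\mid\omega\text{ is an excursion of }C\text{ with destination }C'\}.
\]
By~\eqref{eq:clean} there are almost surely infinitely many clean blocks. So the sum of the row $C$ of $w_\theta$ is the probability that a block starting in $C$ is clean, and it lies in $[\frac12,1]$.

Let $C_0,C_1,\dots$ be the cells in which the successive clean blocks start. Given the history before one of these blocks, the future is that of the process started in the current configuration and conditioned on a clean first block. Hence $(C_i)$ is a Markov chain, and its transition matrix is $w_\theta$ with the rows normalized. Let $y_\theta(C)$ be the probability that this chain reaches a final cell from $C$. Since final locations are absorbing,
\begin{equation}\label{eq:embed}
\prob_\theta(v)=\EE_\theta\bigl[y_\theta(C_0)\bigr].
\end{equation}
If all clocks are zero in $v$, then no slot is occupied, and $C_0$ is the cell of $v$.

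\subsection{Probabilities of Patterns}

Below we compare the two laws pattern by pattern.

\begin{lemma}\label{lem:pattern}
Let $\omega$ be a pattern of size $j$. If $\PP_0(\omega)=0$, then $\PP_\rho(\omega)=0$. Moreover, there is a function $u_\omega$, holomorphic on the disc $|z|\le1/(\chi j^2)$ and depending on $m$ only through the slots, such that $|u_\omega(z)|\le\chi j^2|z|$ and
\[
\PP_\rho(\omega)=\PP_0(\omega)\,e^{u_\omega(\rho)}\qquad\text{if }\rho\le1/(\chi j^2).
\]
\end{lemma}
\begin{proof}
Let $\omega$ have $k$ blocks and $n$ events, of which $n_I$ have their phase in the slot $I$. The integer parts and the order in $\omega$ already force $t_1\le\dots\le t_n$. So the time vectors with pattern $\omega$ are described by one chain of inequalities between the phases in each slot. An inequality is strict exactly when the index of the event decreases. Let $e_I$ be the number of strict inequalities in $I$, so that $e_I\le\max\{n_I-1,0\}$. This set of vectors has
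\[
\text{volume }\ \prod_I\frac{|I|^{n_I}}{n_I!}\qquad\text{and}\qquad\prod_I\binom{m|I|+n_I-1-e_I}{n_I}\ \text{ grid points.}
\]
Under $\PP_0$ the times have density $e^{-ak}\Lambda^n$. Under $\PP_\rho$ each grid point has probability $(\Lambda\rho)^n(1+\Lambda\rho)^{-kT/\rho-n}$. The outcomes have the same probability under both laws. Thus
\begin{equation}\label{eq:ratio}
\PP_\rho(\omega)=\PP_0(\omega)\cdot e^{ak}(1+\Lambda\rho)^{-kT/\rho-n}\prod_I\ \prod_{i=-e_I}^{n_I-1-e_I}\Bigl(1+\frac{i\rho}{|I|}\Bigr),
\end{equation}
which proves the first claim. With the same ranges of $I$ and $i$, define
\[
u_\omega(z):=kT\Bigl(\Lambda-\frac{\log(1+\Lambda z)}z\Bigr)-n\log(1+\Lambda z)+\sum_{I,i}\log\Bigl(1+\frac{iz}{|I|}\Bigr).
\]
The sum has $n$ terms, and we have $k\le j$, $|i|\le n\le3aj$ and $1/|I|\le8ad$. On the disc, $\Lambda z$ and $iz/|I|$ therefore have modulus at most $1/2$. For $|\zeta|\le1/2$ we have $|\log(1+\zeta)|\le2|\zeta|$ and $|\log(1+\zeta)-\zeta|\le|\zeta|^2$. Hence
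\[
|u_\omega(z)|\le(kT\Lambda^2+2n\Lambda+16adn^2)|z|\le(7a^2j+144a^3dj^2)|z|\le\chi j^2|z|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tail}
For each cell and each $j\ge1$, the excursions of size greater than $j$ have total $\PP_\theta$-probability at most $3\cdot2^{-j}$.
\end{lemma}
\begin{proof}
If an excursion has more than $j$ blocks, then the blocks $2,\dots,j$ are not clean. By~\eqref{eq:clean} this has probability at most $2^{1-j}$. Otherwise, the number $n$ of events in the first $j$ blocks exceeds $3aj$. We have $\EE_0[2^n]=e^{aj}$ and $\EE_\rho[2^n]=(1-\Lambda\rho)^{-jT/\rho}$. Both are at most $4^{aj}$, because $\Lambda\rho\le1/8$. By Markov's inequality, $n>3aj$ has probability at most $2^{-aj}\le2^{-j}$.
\end{proof}

It remains to treat the blocks before the first clean one. They occur only once, so an additive estimate is enough.

\begin{lemma}\label{lem:initial}
From a grid configuration, the laws of $C_0$ under $\PP_0$ and $\PP_\rho$ have total variation distance at most $10a^2\rho$.
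\end{lemma}
\begin{proof}
Cut the slots further at the grid points $\fr(-\eta(x))$, and define refined patterns using the resulting half-open intervals. As in Lemma~\ref{lem:determine}, a refined pattern determines the rules, the cells and the clean blocks, now without any assumption on the first block. The refined patterns $\omega$ in which exactly the last block is clean determine $C_0$. Under both laws they partition the sample space up to a null set.

Say that two events \emph{collide} if their phases lie in the same interval $[i\rho,(i+1)\rho)$. The collision-free time vectors of $\omega$ have volume $\rho^n\prod_I\binom{m|I|}{n_I}$, which is at most $\rho^n$ times the number of grid points of $\omega$. Moreover, $e^{ak}(1+\Lambda\rho)^{-kT/\rho-n}\ge1-n\Lambda\rho$. So the computation leading to~\eqref{eq:ratio} gives
\[
\PP_0(\omega)-\PP_\rho(\omega)\le n\Lambda\rho\,\PP_0(\omega)+\PP_0(\omega\text{ occurs and has a collision}).
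\]
We sum the right side over $\omega$. The $k$-th block belongs to the pattern with probability at most $2^{1-k}$, and this is decided before the block starts. So the expected number of events is at most $2a$, and the first terms sum to at most $2a^2\rho$.

For $i\le k$, count the colliding pairs with one event in block $i$ and the other in block $k$, on the event that block $k$ belongs to the pattern. Block $i$ has $a$ events on average, and each collides on average with $a\rho$ other events of block $k$. Applying~\eqref{eq:clean} to the blocks before $k$ other than $i$ bounds the expected count by $2^{2-k}a^2\rho$. So the second terms sum to at most $\sum_{k\ge1}k2^{2-k}a^2\rho=8a^2\rho$.
\end{proof}

\section{Analysis of the Scheme}

In this section we derive the error bounds from the comparison of the embedded chains. We keep the notation of Section~4. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm induced by it.

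\subsection{Perturbation of the Weights}

Let $\mathcal U$ be the set of non-final cells $C$ with $y_0(C)>0$. For a complex matrix $w$ and a vector $y$, both indexed by cells, put
\[
(\LL_wy)(C):=\sum_{C'}w(C,C')\bigl(y(C)-y(C')\bigr)\qquad(C\in\mathcal U).
\]
Let $\LL^\circ_w$ be the square matrix obtained by restricting $\LL_w$ to vectors that vanish outside $\mathcal U$. If it is invertible, let $y[w]$ be the unique solution of $\LL_wy=0$ that equals $1$ on final cells and $0$ on the other cells outside $\mathcal U$. For non-negative $w$, the entries of $y[w]$ are absorption probabilities, so they lie in $[0,1]$.

Each $y_\theta$ satisfies $\LL_{w_\theta}y_\theta=0$ with these boundary values. For $\theta=\rho$, the zeros follow from Lemma~\ref{lem:pattern}, by which $w_\rho$ vanishes wherever $w_0$ does.

We use the following consequence of the matrix forest theorem (see~\cite[Theorems~1.2 and~4.1, and formula~(1.9)]{PT}). The determinant of $\LL_w^\circ$, the entries of $\det\LL^\circ_w\cdot(\LL^\circ_w)^{-1}$, and the entries of $\det\LL^\circ_w\cdot y[w]$ are polynomials in the entries of $w$, of degree at most $|\mathcal U|\le D$, with \emph{non-negative} coefficients. Indeed, each of them is a sum, over a family of spanning forests, of the product of the edge weights.

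Any summable assignment of weights to the excursions induces a matrix, by adding the weights of the excursions of $C$ with destination $C'$.

\begin{lemma}\label{lem:relative}
Let $w$ be induced by weights $p(\omega)\ge0$, and let $w'$ be induced by weights $p(\omega)e^{u(\omega)}$ with $|u(\omega)|\le\xi$. Suppose that $\LL^\circ_w$ is invertible.
\begin{enumerate}\itemsep0pt
\item[(a)] If $u$ is real, then $\LL^\circ_{w'}$ is invertible and $e^{-2D\xi}y[w]\le y[w']\le e^{2D\xi}y[w]$.
\item[(b)] If $u$ is complex and $D\xi\le1/2$, then $\LL^\circ_{w'}$ is invertible, $\|y[w']\|\le4$, and $\|(\LL^\circ_{w'})^{-1}\|\le4\|(\LL^\circ_w)^{-1}\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expand the polynomials above into non-negative multiples of products of at most $D$ weights. Passing from $w$ to $w'$ multiplies each term by some $e^\zeta$ with $|\zeta|\le D\xi$. This gives (a). In case (b), the real part of $\det\LL^\circ_{w'}$ is at least $e^{-1/2}\cos(1/2)\det\LL^\circ_w>0$, while the modulus of each numerator grows by a factor of at most $e^{1/2}$. Finally, $e/\cos(1/2)<4$.
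\end{proof}

Let $w^j_\theta$ be the part of $w_\theta$ contributed by the excursions of size at most $j$.

\begin{lemma}\label{lem:inverse}
We have $\|(\LL^\circ_{w_0})^{-1}\|\le4H$, and $\|(\LL^\circ_{w^j_0})^{-1}\|\le8H$ for all $j\ge J$.
\end{lemma}
\begin{proof}
If the cell $C$ of $v$ lies in $\mathcal U$, then $\prob(v)\ge y_0(C)/2>0$, so $v\in U$. Hence the number of visits of the embedded chain to $\mathcal U$ is at most the number of blocks that start in $U$. Conditioned on a clean first block, its expectation is at most $2H$, by Proposition~\ref{prop:time} and~\eqref{eq:clean}. Thus $\|(\mathbf I-\mathbf Q)^{-1}\|\le2H$, where $\mathbf Q$ is the transition matrix restricted to $\mathcal U$. The matrix $\LL^\circ_{w_0}$ is $\mathbf I-\mathbf Q$ with its rows scaled by numbers in $[\frac12,1]$, which gives the first bound.

By Lemma~\ref{lem:tail}, $\|\LL^\circ_{w_0}-\LL^\circ_{w^j_0}\|\le6\cdot2^{-j}\le1/(8H)$. The second bound follows from the Neumann series.
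\end{proof}

\subsection{The Error Bound}

We can now prove our main result. Short excursions are compared multiplicatively. Long ones are compared additively, and they are rare enough to make up for the factor $H$.

\begin{theorem}\label{thm:main}
Let $m\ge|V|$, and let $h_m$ be the unique solution of $\Gamma_m$. Then every grid configuration $v$ satisfies
\[
|h_m(v)-\prob(v)|\le\frac Km .
\]
If moreover $m\ge K$ and all clocks are zero in $v$, then
\[
|h_m(v)-\prob(v)|\le\frac Km\cdot\prob(v).
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:solution}, $h_m(v)=\prob_\rho(v)\in[0,1]$. So we may assume $m\ge K$, and in particular $m\ge8ad$. Put $\xi:=\chi J^2\rho$, so that $K\rho=6D\xi\le1$.

Let $w'$ be induced by the weights $\PP_0(\omega)$ for excursions of size at most $J$, and $\PP_\rho(\omega)$ for the others. Since $w'\ge w^J_0$ entrywise, we have $\det\LL^\circ_{w'}\ge\det\LL^\circ_{w_0^J}>0$. Let $y':=y[w']$. Lemma~\ref{lem:pattern} and Lemma~\ref{lem:relative}(a) give
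\begin{equation}\label{eq:mult}
e^{-2D\xi}y'\le y_\rho\le e^{2D\xi}y'.
\end{equation}

Every pattern $\omega$ of size $j$ satisfies
\[
|\PP_\rho(\omega)-\PP_0(\omega)|\le\chi j^2\rho\,\bigl(\PP_\rho(\omega)+\PP_0(\omega)\bigr).
\]
This is trivial if $\chi j^2\rho\ge1$, and follows from Lemma~\ref{lem:pattern} otherwise. By Lemma~\ref{lem:tail}, the absolute values in each row of $w'-w_0$ therefore sum to at most
\[
\sum_{j>J}12\chi\rho\,j^22^{-j}=12\chi\rho\,(J^2+4J+6)\,2^{-J}\le24\,\xi\,2^{-J}.
\]
The vector $y'-y_0$ vanishes outside $\mathcal U$, and $\LL_{w_0}(y'-y_0)=(\LL_{w_0}-\LL_{w'})y'$. Since $y'$ has entries in $[0,1]$, Lemma~\ref{lem:inverse} yields
\begin{equation}\label{eq:add}
\|y'-y_0\|\le96H\xi\,2^{-J}\le\xi/H .
\end{equation}

From~\eqref{eq:mult} we get $\|y_\rho-y'\|\le1-e^{-2D\xi}\le2D\xi$. Together with~\eqref{eq:add}, \eqref{eq:embed} and Lemma~\ref{lem:initial}, this gives
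\[
|\prob_\rho(v)-\prob_0(v)|\le(2D+1)\xi+10a^2\rho\le(2D+2)\xi\le K\rho .
\]

Now let all clocks be zero in $v$, and let $C$ be its cell, so that $\prob_\theta(v)=y_\theta(C)$. If $v\notin U$, there is no error. Otherwise $y_0(C)\ge1/H$ by Proposition~\ref{prop:time}, and~\eqref{eq:add} gives $|y'(C)-y_0(C)|\le\xi y_0(C)$. By~\eqref{eq:mult}, the ratio $y_\rho(C)/y_0(C)$ lies between $1-3D\xi$ and $e^{3D\xi}\le1+6D\xi$.
\end{proof}

\begin{remark}
For this scheme, neither the order $1/m$ nor an exponential constant can be avoided. Let two states with rates $2$ and $1$ alternate, and reset a single clock at every jump. Accept as soon as a stay in the first state lasts at least $c$, and reject as soon as a stay in the second lasts at least $2c$. Starting in the first state with the clock at zero,
\[
\prob_\rho=\frac{A}{A+B-AB},\qquad A=(1+2\rho)^{-c/\rho},\quad B=(1+\rho)^{-2c/\rho}.
\]
The derivative at $\rho=0$ is $c(1+e^{-2c})/(2-e^{-2c})^2\ge c/4$, while the input has length $O(\log c)$.\qed
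\end{remark}

\subsection{Extrapolation}

Although one grid gives only first-order accuracy, several grids together converge exponentially fast.

\begin{theorem}\label{thm:extra}
Let all clocks be zero in $v$, let $N\ge1$, and put $m:=4D\chi(J+4N)^2$. Then
\[
\Bigl|\prob(v)-\sum_{i=1}^N\gamma_i\,h_{im}(v)\Bigr|\le2^{5-N},\qquad\text{where }\ \gamma_i:=\frac{(-1)^{N-i}\,i^N}{i!\,(N-i)!}.
\]
\end{theorem}
\begin{proof}
The numbers $m,2m,\dots,Nm$ exceed $8ad$ and $|V|$, and they are multiples of $4ad$. So they all give the same slots, cells, excursions and functions $u_\omega$. Let $C$ be the cell of $v$, and put $j:=J+4N$ and $R:=2/m=1/(2D\chi j^2)$.

For complex $|z|\le R$, let $w^j_z$ be induced by the weights $\PP_0(\omega)e^{u_\omega(z)}$ on the finitely many excursions of size at most $j$. Here $|u_\omega(z)|\le1/(2D)$. By Lemma~\ref{lem:relative}(b) and Lemma~\ref{lem:inverse}, the function $f(z):=y[w^j_z](C)$ is holomorphic on this disc, and
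\[
|f(z)|\le4,\qquad\|(\LL^\circ_{w^j_z})^{-1}\|\le32H .
\]

Let $\theta$ be $0$ or one of the numbers $1/(im)$. By Lemma~\ref{lem:pattern}, the new notation $w^j_\theta$ agrees with the old one. We have $\LL_{w^j_\theta}(y_\theta-y[w^j_\theta])=(\LL_{w^j_\theta}-\LL_{w_\theta})y_\theta$, and this vector has norm at most $3\cdot2^{-j}$ by Lemma~\ref{lem:tail}. Hence
\begin{equation}\label{eq:trunc}
|\prob_\theta(v)-f(\theta)|\le96H\,2^{-j}\le16^{-N}.
\end{equation}

The numbers $\gamma_i=\prod_{l\ne i}i/(i-l)$ are the Lagrange weights for evaluation at $0$ from the nodes $1/(im)$. So $\sum_i\gamma_i\,p(1/(im))=p(0)$ for every polynomial $p$ of degree less than $N$. Furthermore,
\[
\sum_i|\gamma_i|\,i^{-N}\le\frac{2^N}{N!}\le2,\qquad\sum_i|\gamma_i|\le\frac{(2N)^N}{N!}\le6^N .
\]
By Cauchy's estimates, at the point $1/(im)=R/(2i)$ the function $f$ differs from its Taylor polynomial of degree $N-1$ by at most $8(2i)^{-N}$. Thus $|f(0)-\sum_i\gamma_if(1/(im))|\le16\cdot2^{-N}$. By~\eqref{eq:trunc}, replacing the values of $f$ with $\prob(v)$ and $h_{im}(v)$ adds an error of at most $(6^N+1)16^{-N}\le2^{-N}$.
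\end{proof}

\section{The Complexity of Approximation}

In this section all rates, probabilities, clock constants and initial clock values are rational numbers written in binary. As usual, the output tape does not count towards a space bound.

\subsection{The Upper Bound}

\begin{theorem}\label{thm:space}
Given $\mathcal M$, $\mathcal A$, $v$ and a rational $\varepsilon\in(0,1)$ in binary, one can compute $\prob(v)$ with additive error at most $\varepsilon$ in polynomial space, and hence in singly exponential time. If all clocks are zero in $v$, the same holds for relative error $\varepsilon$, and for additive error $2^{-b}$ with $b$ given in binary.
\end{theorem}
\begin{proof}
Cap each clock $x$ at $T_x$, and let $m\ge K/\varepsilon$ be a common multiple of the denominators of the clock values. Since $\log K$ is polynomial in the input length, $m$ can be chosen with polynomially many bits. So $\Gamma_m$ has exponential size. Each of its coefficients can be computed in polynomial space, because membership in $U$ is a reachability question in the product region graph.

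Determinants of integer matrices of total bit size $W$ can be computed in space $(\log W)^{O(1)}$, and so can iterated sums and products~\cite{Ber,BCP}. We solve $\Gamma_m$ by Cramer's rule, recomputing each bit of the system whenever it is needed. This takes polynomial space, and Theorem~\ref{thm:main} gives the first two claims. For the last claim, apply Theorem~\ref{thm:extra} with $N=b+5$. The $N$ systems together still have exponential size.
\end{proof}

\subsection{A Fixed Automaton with Three Clocks}

Below we show that polynomial space is optimal. A \emph{bounded one-counter automaton} is a finite directed graph together with a bound $\beta$ in binary. Each edge carries an integer $p$ with $|p|<\beta$, which is added to a counter when the edge is taken. A path from the initial vertex is \emph{valid} if the counter, starting at $0$, stays in $\{0,\dots,\beta-1\}$. Deciding whether a valid path reaches a given target vertex is PSPACE-complete~\cite[Corollary~10]{FJ}. The counter tests and the target counter value allowed in~\cite{FJ} can be expressed by adding and subtracting constants.

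\paragraph{The automaton.} The DTA $\mathcal A_*$ has clocks $x_0,x_1,x_2$ and locations $\mathit{run}$, $\mathit{idle}$, $\mathit{acc}$, $\mathit{rej}$. The last two are absorbing, and only $\mathit{acc}$ is final. From $\mathit{run}$ and $\mathit{idle}$, the label $\mathsf{new}$ resets all clocks and leads to $\mathit{run}$. The other labels are ignored in $\mathit{idle}$. In $\mathit{run}$ they act as follows, and nothing changes in the cases not listed.
\begin{center}
\begin{tabular}{ll}
$\mathsf{quit}$ & if $x_1>1$, go to $\mathit{rej}$; otherwise reset all clocks\\
$\mathsf{init}$ & if $1<x_1<2$, reset $x_0,x_2$; otherwise go to $\mathit{idle}$\\
$\mathsf 0$ & if $x_0\ge3$: go to $\mathit{idle}$ when $1<x_2<2$, and reset $x_0$ when not\\
$\mathsf 1$ & if $x_1\ge3$, reset $x_1$\\
$\mathsf 2$ & if $x_2\ge3$, reset $x_2$\\
$\#$ & if $x_0\ge3$ and $x_1,x_2\in(1,2)$, reset $x_0,x_2$; otherwise go to $\mathit{idle}$\\
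$\mathsf{goal}$ & go to $\mathit{acc}$
\end{tabular}
\end{center}
Intuitively, each clock is reset shortly after it reaches $3$. The CTMC controls the mean of this short delay, and so it makes the clocks drift against each other. The offset between $x_1$ and $x_0$ holds the counter, and the offset between $x_2$ and $x_0$ says when to stop.

\paragraph{The chain.} Fix a bounded one-counter automaton. We encode the integer $k$ by $\langle k\rangle:=1+(k+\frac12)/\beta$. Then $0\le k<\beta$ iff $\langle k\rangle\in(1,2)$, and every code has distance at least $1/(2\beta)$ from $1$ and from $2$. An edge carrying $p$ gets the \emph{displacement} $c=p/\beta$. We add an edge $e_0$ from a fresh vertex to the initial vertex, with displacement $1/(2\beta)$; it turns $1$ into $\langle0\rangle$. All displacements satisfy $|c|\le1-1/(2\beta)$.

Let $n$ be the least integer exceeding $255$, the number of edges, and $\beta$ times the number of vertices. Put
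\[
\delta:=n^{-4},\qquad M:=n^{12},\qquad\kappa:=M^{-3}.
\]
For each edge $e$, with displacement $c$, let $(\mu_0,\mu_1,\mu_2):=(2,2-c,1)$. The \emph{stage} of $e$ consists of four states, labelled $\mathsf 0,\#,\mathsf 1,\mathsf 2$, with the respective intensities
\[
(1-\kappa)M/\mu_0,\qquad\kappa M/\mu_0,\qquad M/\mu_1,\qquad M/\mu_2 .
\]
The exit rate of all four states is the sum of these numbers. On entering the stage, and on leaving any of its states other than $\#$, the next state is drawn from the four in proportion to the intensities.

There are four further states, named after their labels: $\mathsf{new}$, $\mathsf{quit}$, $\mathsf{init}$ and $\mathsf{goal}$, with rates $1$, $M+2n^2$, $M$ and $1$. The chain goes from $\mathsf{new}$ to $\mathsf{quit}$, then to $\mathsf{init}$, and then enters the stage of $e_0$. From the state $\#$ of $e$ it goes to $\mathsf{goal}$ if $e$ ends in the target vertex. Otherwise it chooses uniformly among $\mathsf{new}$ and the stages of the edges that start where $e$ ends. From $\mathsf{goal}$ it goes to $\mathsf{new}$. This CTMC can be written down in polynomial time.

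Suppose that a stage with displacement $c$ is entered in location $\mathit{run}$, with $x_0=x_2=0$ and $x_1=\alpha\in(1,2)$. It \emph{succeeds} if the location is still $\mathit{run}$ after $\#$ is read. In that case again $x_0=x_2=0$ and $x_1\in(1,2)$. A success is \emph{accurate} if the new value of $x_1$ is within $5\delta$ of $\alpha+c$.

\begin{lemma}\label{lem:stage}
A success has probability at most $\kappa$, and an inaccurate success has probability at most $e^{-n^3}$. If $[\alpha+c-5\delta,\alpha+c+5\delta]\subseteq(1,2)$, then an accurate success has probability at least $\kappa/2$.
\end{lemma}
\begin{proof}
The labels read in the stage can be generated as follows. Take independent Poisson streams $0,1,2$ with rates $M/\mu_i$. Relabel each point of stream $0$ as $\#$, independently with probability $\kappa$, and stop at the first $\#$.

Put $\tau^0_0=\tau^2_0=0$ and $\tau^1_0=-\alpha$. Let $\tau^i_{j+1}$ be the first point of the unstopped stream $i$ at or after $\tau^i_j+3$. As long as the stage continues in $\mathit{run}$, these are the reset times of $x_i$. We have $\tau^i_j=\tau^i_0+3j+Y^i_j$, where $Y^i_j$ is a sum of $j$ independent exponential variables of mean $\mu_i/M$.

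Define the \emph{deadline} as the first time $\tau^0_j$, $j\ge1$, at which the time since the latest $\tau^2_l$ lies in $(1,2)$, if there is one. It does not depend on the relabelling. By the rules for $\mathsf 0$ and $\#$, the stage succeeds iff the deadline is the first relabelled point and $x_1\in(1,2)$ at that time. So a success has probability at most $\kappa$.

Let $\mathcal E$ be the event that $|Y^i_j-j\mu_i/M|\le\delta$ for all $i$ and all $j\le2M$. An exponential variable $Z$ of mean $1$ satisfies $\EE[e^{t(Z-1)}]\le e^{t^2}$ for $|t|\le1/2$. We apply Chernoff's bound with $t=\pm\delta/12$ and use $\mu_i\le3$. This shows that $\mathcal E$ fails with probability at most
\[
12M\,e^{-\delta^2M/72}=12n^{12}e^{-n^4/72}\le e^{-n^3}.
\]

Assume $\mathcal E$. For $j\le2M$, the lag $\ell_j:=\tau^0_j-\tau^2_j$ is within $2\delta$ of $j/M$. Let $j^*$ be the least index with $\ell_{j^*}>1$. Then $|j^*/M-1|\le3\delta$ and $\ell_{j^*}<2$. For $1\le j\le j^*$, the time from the latest $\tau^2_l$ to $\tau^0_j$ equals $\ell_j$ if $\ell_j\ge0$, and is at least $3-2\delta$ otherwise. So the deadline is $\tau^0_{j^*}$, which is less than $7M$. Moreover,
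\[
\tau^0_{j^*}-\tau^1_{j^*}=\alpha+Y^0_{j^*}-Y^1_{j^*}
\]
is within $2\delta$ of $\alpha+cj^*/M$, and hence within $5\delta$ of $\alpha+c$. As $5\delta<1/(2\beta)$, this number lies in $(0,3)$. It is therefore the value of $x_1$ at the deadline. Thus on $\mathcal E$ every success is accurate.

Under the hypothesis of the last claim, this value lies in $(1,2)$. Let the deadline be the $\nu$-th point of stream $0$. On $\mathcal E$, the number $\nu$ is at most the number of points of this stream in $[0,7M]$, whose mean is $7M^2/2$. So an accurate success has probability at least
\[
\EE\bigl[\mathbf 1_{\mathcal E}\,\kappa(1-\kappa)^{\nu-1}\bigr]\ge\kappa\bigl(1-e^{-n^3}-7\kappa M^2/2\bigr)\ge\kappa/2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hard}
For the fixed DTA $\mathcal A_*$, the following promise problem is PSPACE-complete: given a CTMC in binary and a state $s$, decide whether $\prob(s,\mathit{run},\vec0)$ is at least $0.99$ or at most $0.01$.
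\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{thm:space}. For hardness, take the CTMC above with $s=\mathsf{new}$. The visits to $\mathsf{new}$ divide a path into almost surely finite \emph{attempts}. Until $\mathit{acc}$ or $\mathit{rej}$ is reached, they are independent and identically distributed.

An attempt reaches $\mathit{rej}$ with probability $e^{-M-2n^2}$. It reaches $\mathit{acc}$ with probability $(1-e^{-M-2n^2})e^{-M}\pi$, where $\pi$ is the probability of reaching $\mathit{acc}$ given that the attempt passes $\mathsf{quit}$ and stays in $\mathsf{init}$ for longer than $1$. So the odds of acceptance against rejection are
\begin{equation}\label{eq:odds}
(1-e^{-M-2n^2})\,e^{2n^2}\pi .
\end{equation}

Under this condition, the stay in $\mathsf{init}$ is at most $1+\delta$, except with probability $e^{-\delta M}\le e^{-n^3}$. Call such a start accurate. After an accurate start and between $1$ and $n^2$ accurate successes, $x_1$ is within $(5n^2+1)\delta<1/(2\beta)$ of $\langle k\rangle$, where $k$ is the sum of the integers on the edges chosen so far.

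Suppose that a valid path reaches the target. A shortest one, preceded by $e_0$, has at most $n$ edges. The chain chooses each of them with probability at least $1/n$, and along this path the last claim of Lemma~\ref{lem:stage} applies at every stage. Since $n\ge256$,
\[
\pi\ge\tfrac12\bigl(\kappa/(2n)\bigr)^n\ge n^{-38n}\ge e^{-n^2}.
\]

Suppose that no valid path reaches the target. Every success ends with $x_1\in(1,2)$. So an accurate start followed by at most $n^2$ accurate successes traces a valid path. An accepting attempt must therefore have an inaccurate start, an inaccurate success among its first $n^2$ stages, or at least $n^2$ successes. By Lemma~\ref{lem:stage},
\[
\pi\le(n^2+1)e^{-n^3}+\kappa^{n^2}\le e^{-3n^2}.
\]
Thus the odds~\eqref{eq:odds} are at least $e^{n^2}/2$ in the first case and at most $e^{-n^2}$ in the second.
\end{proof}

\begin{remark}
For a fixed DTA, the constant $K$ is polynomial in $\Lambda$ and the length of the CTMC. By Theorem~\ref{thm:main}, the promise problem is then solvable in polynomial time when the rates are polynomially bounded. By Theorem~\ref{thm:hard}, no algorithm for $\mathcal A_*$ can replace this dependence on $\Lambda$ with a polynomial in $\log\Lambda$, unless $\mathrm P=\mathrm{PSPACE}$.\qed
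\end{remark}

\section{Conclusion and Future Work}

The finite difference scheme of~\cite{Fu} needs only a singly exponential grid, even when acceptance takes doubly exponential time to be decided. This places the approximation problem in PSPACE, and a fixed three-clock specification already makes it PSPACE-complete. We have not optimized $K$, and it remains far too large to prescribe a step size in practice. One question is whether its logarithmic dependence on $r$ can be removed. Another is the complexity of approximation for a fixed DTA with two clocks and rates in binary.

\end{document}
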